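# On the Limits of Blockwise Locking for Asynchronous Paracontractions, with Application to Lock-Free ART

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the asynchronous process of Elsner, Koltracht, and Neumann, processor $j$ repeats the operations

$$x,\ z_j\ \leftarrow\ \alpha x+(1-\alpha)z_j,\qquad z_j\leftarrow P_jz_j$$

on a shared vector $x$ and a local vector $z_j$ in $\mathbb R^k$ or $\mathbb C^k$. The whole of $x$ is locked during the first operation. We divide $x$ into two or more blocks and lock one block at a time. The process then converges for all finite families of paracontractions with a common fixed point, and all admissible schedules, if and only if the norm is an $\ell_q$-sum over the blocks. In every other norm, and for every $\alpha\in(0,1)$, it diverges exponentially for suitable strictly contracting matrices. For inner product norms in real dimension at least three, $\tau$ crossings per visit to the memory are always tolerated if and only if $(1-\alpha)\tau\le\tan\theta$, where $\theta$ is the least angle between complementary groups of blocks. Asynchronous ART for consistent systems needs only atomic updates of single coordinates, but one non-atomic update per round can make it diverge.

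## INTRODUCTION

Two observations prompt this paper. The first is that the parallel version of the algebraic reconstruction technique (ART) given by Elsner, Koltracht, and Neumann [7] converges without any tuning of its parameters to the delays. The second is that it admits only one processor at a time to the shared memory. Liu, Wright, and Sridhar [12, Section 2] single out this lock as a drawback of the method, and report that such locks seriously degrade the performance of related algorithms. We ask how far the lock can be weakened.

Iterations that access a shared vector component by component go back to Chazan and Miranker [4]. For nonsingular linear systems their convergence criterion amounts to contraction in a weighted maximum norm, which ART generally lacks. Later analyses in Hilbert norms include those of Avron, Druinsky, and Gupta [1], Liu, Wright, and Sridhar [12], Peng, Xu, Yan, and Yin [14], and Heaton and Censor [11]. They assume bounded delays and relate the step length to the bound. Hannah and Yin [10] allow unbounded delays, with steps that depend on the delays or on their distribution. Wu et al. [16] obtain delay-independent parameters for a different, coordinate update, scheme. Divergence of lock-free Kaczmarz methods has been observed experimentally by Coleman [5].

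When whole vectors are averaged, the geometry of the norm matters little. The asynchronous theorem of [7] holds in every smooth, strictly convex norm, and it was extended to nonlinear maps in [8]. Related distributed processes were treated by Fullmer and Morse [9] in $p$-norms, and by Proskurnikov, Calafiore, and Cao [15] in arbitrary norms. We show that when blocks are averaged separately, the geometry decides the outcome.

Section 1 describes the model. Section 2 contains the two main theorems. The first states that blockwise locking is safe for all finite families of paracontractions with a common fixed point exactly when

$$\|x\|=\Big(\sum_c\|x^{(c)}\|^q\Big)^{1/q}\quad\text{for some }1\le q<\infty,\qquad\text{or}\qquad\|x\|=\max_c\|x^{(c)}\|,\tag{1}$$

where the $x^{(c)}$ are the blocks of $x$. For every other norm we construct an exponentially divergent example. It uses matrices of norm less than one and a periodic schedule, in which one group of processors overtakes another. The number of processors depends on the norm and on $\alpha$.

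The second theorem treats inner product norms and equal weights $\alpha$. If each visit to the memory overtakes, or is overtaken by, at most $\tau$ others, then $(1-\alpha)\tau\le\tan\theta$ guarantees convergence for any number of processors. In real dimension at least three this bound is exact.

Section 3 applies these results to ART. For a consistent system the lock can be reduced to a single coordinate. For no choice of the parameters can it be removed altogether.

Several of our tools are borrowed. Lemma 1 adapts the accumulation point argument of [7, Lemma 4]. Conservation of the mean and loss of energy under pairwise averaging are familiar from gossip algorithms [3], and averaging is treated as a further paracontraction on a product space in [9]. The configuration in Lemma 2 is a strict violation of the double cancellation condition of measurement theory (see Debreu [6] and Luce and Tukey [13]). The last step of its proof is Bohnenblust's characterization of $\ell_q$ [2]. To our knowledge, the classification of norms, the threshold, and the divergent examples are new.

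## 1. ASYNCHRONOUS ITERATION WITH BLOCKWISE LOCKING

Let $X$ be $\mathbb R^k$ or $\mathbb C^k$, with a norm $\|\cdot\|$ and a decomposition

$$X=X_1\oplus\cdots\oplus X_m,\qquad m\ge2,$$

into nonzero subspaces called *blocks*. Typically each block is a group of coordinates. We write $x^{(c)}$ for the component of $x$ in $X_c$. The norm is an *$\ell_q$-sum* if it satisfies (1), the maximum corresponding to $q=\infty$.

Following [8], a continuous map $P:X\to X$ is a *paracontraction* if $\|Px-y\|<\|x-y\|$ whenever $Py=y$ and $Px\ne x$. For matrices this is the notion used in [7]. Every matrix with $\|P\|<1$ is a paracontraction.

There are $n$ processors. Processor $j$ has a map $P_j$, a weight $\alpha_j\in(0,1)$, and a local vector $z_j$. The shared vector is $x=z_0$, and the *state* is $\xi=(z_0,z_1,\dots,z_n)$. We put

$$|\xi|=\max_{i,c}\|z_i^{(c)}\|.$$

Two kinds of indivisible operation act on the state:

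(a) The *exchange* $E_{j,c}$ replaces both $x^{(c)}$ and $z_j^{(c)}$ by $\alpha_jx^{(c)}+(1-\alpha_j)z_j^{(c)}$.

(b) The *local step* $L_j$ replaces $z_j$ by $P_jz_j$.

Processor $j$ repeats the sequence $E_{j,1},\dots,E_{j,m},L_j$, one pass through which is a *visit*. A *schedule* is any interleaving of these $n$ sequences. It is *admissible* if each processor makes infinitely many visits. The state and the shared vector after $t$ operations are denoted by $\xi_t$ and $x(t)$.

If no visit is interrupted by another, the shared vectors left by successive visits satisfy

$$x_{i+r_i}=\alpha_{j_i}x_{i+r_i-1}+(1-\alpha_{j_i})P_{j_i}x_i,$$

where visits $i$ and $i+r_i$ are consecutive visits of processor $j_i$. This is the process of [7]. In general two visits may reach one block in one order and another block in the opposite order. We then say that they *cross*.

A *round* consists of one visit by each processor, arranged as follows. All exchanges on the first block come first, then all those on the second block, and so on, and the local steps come last. The order of the processors may vary from block to block. A schedule is *periodic* if it consists of finitely many uninterrupted visits followed by the endless repetition of one round. Such a schedule is admissible and has bounded delays.

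A *common start* is an initial state with $z_0=\cdots=z_n$, as in [7]. We say that the process *converges* if, from every initial state, all $n+1$ vectors tend to the same common fixed point of the $P_j$. It *blows up* if $\limsup_t\|x(t)\|^{1/t}>1$ for some common start.

A small example shows what a crossing can do. Let $X=\mathbb R^2$, with the coordinates as blocks and

$$\|(s,t)\|^2=200(s-t)^2+(s+t)^2.$$

Take three processors with weight $\frac12$, and let

$$x=(-3,-1),\qquad z_1=(7,7),\qquad z_2=(0,0),\qquad z_3=(-7,-7).$$

Exchange the first coordinate in the order $1,2,3$ and the second in the order $1,3,2$. The shared vector returns to $(-3,-1)$, while the local vectors become $(2,3)$, $(1,-1)$, and $(-3,-2)$. Their squared norms have risen from $196,0,196$ to $225,800,225$. Thus averaging has lengthened every local vector without changing the shared one. Lemma 5 turns any such configuration into a divergent process.

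## 2. MAIN RESULTS

For matrices $P_j$, let $M=\bigcap_j\ker(I-P_j)$, and let $M'$ be the sum of the ranges of the $I-P_j$. We begin with the classification of norms.

**THEOREM 1.**

(i) *Suppose that the norm is an $\ell_q$-sum, $1\le q\le\infty$. Then the process converges for all paracontractions $P_1,\dots,P_n$ with a common fixed point, all weights $\alpha_j\in(0,1)$, and all admissible schedules. If the $P_j$ are matrices and $X=M\oplus M'$, then the limit from a common start is the projection of $x(0)$ onto $M$ along $M'$.*

(ii) *Suppose that the norm is not an $\ell_q$-sum for any $q$, and let $\alpha\in(0,1)$. Then there are an integer $n$, matrices $P_1,\dots,P_n$ with $\|P_j\|<1$, and a periodic schedule for which the process with $\alpha_j=\alpha$ blows up.*

The proof rests on five lemmata. The first serves for part (i). In the constructions which follow it, all weights equal $\alpha$.

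**LEMMA 1.** *Let $\{\xi_t\}$ be generated by an admissible schedule and paracontractions with a common fixed point. Suppose that there is a constant $C$ such that*

$$|\xi_s-\eta|\le C|\xi_t-\eta|\tag{2}$$

*whenever $t\le s$ and the state $\eta$ is fixed by all operations performed between times $t$ and $s$. Then the set $\Omega$ of accumulation points of $\{\xi_t\}$ is nonempty and compact, and each $\eta\in\Omega$ satisfies one of the following:*

(a) *$\xi_t\to\eta=(y,\dots,y)$, where $y$ is a common fixed point.*

(b) *Some operation $T$ with $T\eta\ne\eta$ is the next one performed along a subsequence of $\{\xi_t\}$ tending to $\eta$. In particular, $T\eta\in\Omega$.*

*Proof.* Applying (2) to a state made of copies of a common fixed point shows that $\{\xi_t\}$ is bounded. Let $\xi_{t_i}\to\eta$. If every operation fixes $\eta$, then $\eta$ has the form in (a), and (2) gives $\xi_t\to\eta$.

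Otherwise, by admissibility, there is a first time $s_i\ge t_i$ at which the next operation does not fix $\eta$. By (2), $\xi_{s_i}\to\eta$. There are only finitely many operations, so one of them occurs for infinitely many $i$. ∎

**LEMMA 2.** *Suppose that the norm is not an $\ell_q$-sum for any $q$. Then for some block $Y$, with $Z$ the sum of the remaining blocks, there are $a_1,a_2,a_3\in Y$ and $b_1,b_2,b_3\in Z$ such that*

$$\|a_1+b_1\|>\|a_2+b_2\|,\quad\|a_2+b_3\|>\|a_3+b_1\|,\quad\|a_3+b_2\|>\|a_1+b_3\|.\tag{3}$$

*Proof.* Fix $Y$ and suppose that (3) has no solution. We claim that

$$\|a_1\|=\|a_2+b_2\|>0,\quad\|a_3\|=\|a_2+b_3\|>0\quad\Longrightarrow\quad\|a_3+b_2\|=\|a_1+b_3\|.\tag{4}$$

Put $b_1=0$ and replace $a_1,a_3$ by $(1+\epsilon)a_1,(1-\epsilon)a_3$. The first two inequalities in (3) then hold, so the third fails. Letting $\epsilon\downarrow0$ gives $\|a_3+b_2\|\le\|a_1+b_3\|$. Interchanging $(a_1,b_2)$ with $(a_3,b_3)$ gives the reverse inequality.

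Choose unit vectors $a_0\in Y$, $b_0\in Z$, and set $G(s,t)=\|sa_0+tb_0\|$ for $s,t\ge0$. The case $a_2=0$ of (4) shows that

$$\|a+b\|=G(\|b\|,\|a\|),\qquad a\in Y,\ b\in Z,$$

the formula being trivial if $a$ or $b$ vanishes. Taking $a=sa_0$ and $b=tb_0$, we see that $G$ is symmetric. The function $s\mapsto\|sa_0+tb_0\|$ is even and convex on $\mathbb R$, so $G$ is nondecreasing in each variable. Next apply (4) with $\|a_2\|=s$, $\|b_2\|=t$, $\|b_3\|=r$. This gives

$$G(G(s,r),t)=G(G(s,t),r),$$

so $G$ is associative.

We finish as in [2]. Let $\nu_1=1$ and $\nu_{i+1}=G(\nu_i,1)$. Associativity gives $G(\nu_i,\nu_l)=\nu_{i+l}$, and homogeneity then gives $\nu_{il}=\nu_i\nu_l$. Since the sequence is nondecreasing and $\nu_2\le2$, we have $\nu_i=i^p$ with $0\le p\le1$. If $p=0$, then $G(1,1)=1$, and monotonicity forces $G(s,t)=\max(s,t)$. If $p>0$, the identity $G(i^p,l^p)=(i+l)^p$ extends by homogeneity and continuity to $G(s,t)=(s^q+t^q)^{1/q}$, where $q=1/p$.

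Suppose now that (3) has no solution for any block $Y=X_c$. We obtain an exponent $q_c$ for each $c$. The norm of a sum of unit vectors from two different blocks shows that these exponents coincide. Splitting off one block at a time yields (1), contrary to the hypothesis. ∎

A *chain* from $u$ to $v$ consists of vectors $y_0=u,y_1,\dots,y_K=v$ and $z_1,\dots,z_K$ such that

$$y_i=\alpha y_{i-1}+(1-\alpha)z_i,\qquad\|z_i\|<\|y_i\|,\qquad i=1,\dots,K.$$

It describes a *team* of $K$ processors which, acting in order, carry the shared vector from $u$ to $v$, each gaining in norm. We write $u\to v$ if such a chain exists. This relation is transitive, and it is preserved when both vectors are multiplied by the same positive number.

**LEMMA 3.** *If $0<\|v\|<\|u\|$, then $u\to v$.*

*Proof.* We first show that, for any vectors $u,v$,

$$\|v+t(v-u)\|<\|v\|\ \text{ for some }t>0\quad\Longrightarrow\quad u\to v.\tag{5}$$

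Under this hypothesis the convex function $s\mapsto\|u+s(v-u)\|$ is strictly decreasing on $[0,s^*]$ for some $s^*>1$. Let $\beta=\alpha/(1-\alpha)$, and choose $K$ with $1+\beta/K\le s^*$. Taking $y_i$ at $s=i/K$ and $z_i$ at $s=(i+\beta)/K$ gives a chain.

Now let $0<\|v\|<\|u\|$, and assume that the segment $[u,v]$ does not contain $0$. For large $N$ put

$$p_i=u+\frac iN(v-u),\qquad g_i=\|p_i\|,\qquad\delta_i=g_{i+1}-2g_i+g_{i-1}.$$

The numbers $g_0,\dots,g_N$ are bounded away from zero, uniformly in $N$. Convexity gives $\delta_i\ge0$, and telescoping gives $\sum_{i=1}^N\delta_i\le2\|v-u\|/N$.

Let $\mu>\mu_i:=g_i/(g_{i-1}-\delta_i)$. For small $t>0$,

$$\begin{aligned}\|p_i+t(p_i-\mu p_{i-1})\|&=\|(1+t-2t\mu)p_i+t\mu p_{i+1}\|\\&\le g_i+t\,[\,g_i-\mu(g_{i-1}-\delta_i)\,]<g_i.\end{aligned}$$

By (5), $\mu p_{i-1}\to p_i$. Scaling and concatenating these chains, we obtain $\mu u\to v$ for every

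$$\mu>\prod_{i=1}^N\mu_i=\frac{\|v\|}{\|u\|}\prod_{i=1}^N\Big(1-\frac{\delta_i}{g_{i-1}}\Big)^{-1}.$$

The right-hand side tends to $\|v\|/\|u\|<1$ as $N\to\infty$, so $\mu=1$ is allowed.

If $0\in[u,v]$, choose $p$ outside the real line through $u$ and $v$, with $\|v\|<\|p\|<\|u\|$. This is possible because $m\ge2$. Then $u\to p\to v$. ∎

**LEMMA 4.** *Let the $P_j$ be matrices with $M'=X$. Suppose that a round, regarded as a linear map $\mathcal B$ on states, has an eigenvalue $\lambda>1$. Then the process blows up under a periodic schedule which repeats this round.*

*Proof.* Let $T_j$ be an uninterrupted visit of processor $j$. Let $W$ be the span of all states reached from common starts by finitely many such visits. Then $T_jW\subseteq W$. Write $[v]_i$ for the state with $v$ in position $i$ and zeros elsewhere. We have

$$\begin{aligned}T_j(v,\dots,v)-(v,\dots,v)&=[(P_j-I)v]_j,\\T_j[u]_j&=(1-\alpha)([u]_0+[P_ju]_j),\\T_j[v]_0&=\alpha([v]_0+[P_jv]_j).\end{aligned}$$

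By the first identity, $[u]_j\in W$ for $u$ in the range of $I-P_j$. This range is invariant under $P_j$, so the second identity gives $[u]_0\in W$. As $M'=X$, every $[v]_0$ lies in $W$. The third identity now gives $[P_jv]_j\in W$, and the first gives $[v]_j\in W$. Thus $W$ contains all states.

A left eigenvector of $\mathcal B$ for $\lambda$ is therefore nonzero on some reachable state $\xi$, and $|\mathcal B^s\xi|$ grows at least like $\lambda^s$. At the end of a round, $z_j$ is the image under $P_j$ of a vector each of whose blocks was written to the shared memory during that round. Hence $\limsup_t\|x(t)\|^{1/t}>1$. ∎

**LEMMA 5.** *Suppose that the exchanges of a round take $(x,z_1,\dots,z_n)$ to $(x,y_1,\dots,y_n)$, where $\|y_j\|>\|z_j\|$ for all $j\ge1$. Then there are matrices with $\|P_j\|<1$ for which the process blows up under a periodic schedule repeating this round.*

*Proof.* Keep $z_1,\dots,z_n$ fixed. As a function of the initial shared vector $v$, the final shared vector is $\alpha^nv+g$, where $g=(1-\alpha^n)x$. If we start from $x_\lambda=g/(\lambda-\alpha^n)$, we end at $\lambda x_\lambda$.

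For $\lambda>1$ close to $1$, the resulting local vectors $\tilde y_j$ satisfy $\|\tilde y_j\|>\lambda\|z_j\|$. Choose linear functionals $\phi_j$ of norm $1/\|\tilde y_j\|$ with $\phi_j(\tilde y_j)=1$, and set

$$P_jv=\lambda\phi_j(v)z_j.$$

Then $\|P_j\|<1$, so $M'=X$. The round multiplies the nonzero state $(x_\lambda,z_1,\dots,z_n)$ by $\lambda$, and Lemma 4 applies. ∎

*Proof of Theorem 1.* (i) After a translation we may assume that $0$ is a common fixed point. Put $w_0=1$ and $w_j=(1-\alpha_j)/\alpha_j$, and define

$$|||\xi|||^q=\sum_iw_i\|z_i\|^q=\sum_{i,c}w_i\|z_i^{(c)}\|^q\qquad(q<\infty).$$

For $q=\infty$ let $|||\xi|||=\max_i\|z_i\|=|\xi|$. Exchanges are linear and nonexpansive in this norm. For $q=\infty$ this is clear, and for $q<\infty$ convexity gives

$$(1+w_j)\|\alpha_ja+(1-\alpha_j)b\|^q\le\|a\|^q+w_j\|b\|^q.$$

A local step does not increase the distance to any state that it fixes. Hence (2) holds.

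Choose an auxiliary inner product norm $\|\cdot\|_0$ in which the blocks are orthogonal, and let

$$H(\xi)=\sum_iw_i\|z_i\|_0^2.\tag{6}$$

The exchange $E_{j,c}$ lowers $H$ by $(1-\alpha_j)\|z_j^{(c)}-x^{(c)}\|_0^2$, which is positive unless it fixes the state.

For $q<\infty$ let $\Phi(\xi)=|||\xi|||$. For $q=\infty$ let $\Phi(\xi)$ be the list of all the numbers $\|z_i^{(c)}\|$ in decreasing order, and compare such lists lexicographically. In both cases an exchange does not increase $\Phi$, and a local step which changes the state strictly decreases it. To verify this for $q=\infty$, note that an exchange replaces two entries by entries no larger than their maximum, and strictly smaller than it if the two were unequal. A nontrivial local step replaces $m$ entries by entries strictly smaller than their maximum.

Thus every operation which changes $\xi$ strictly decreases $(\Phi(\xi),H(\xi))$ in the lexicographic order. By minimizing its continuous components one after another, we find a lexicographic minimizer $\eta$ on $\Omega$. Alternative (b) of Lemma 1 is impossible for this $\eta$, so (a) holds.

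For matrices, the mean $\sum_iw_iz_i/\sum_iw_i$ is preserved by exchanges, and a local step changes it by an element of $M'$. From a common start the limit $y\in M$ therefore satisfies $y-x(0)\in M'$.

(ii) Take the vectors of Lemma 2. Since the inequalities are strict, a small perturbation makes all six sums nonzero. Lemma 3 provides three teams:

$$A:\ a_1+b_1\to a_2+b_2,\qquad B:\ a_2+b_3\to a_3+b_1,\qquad C:\ a_3+b_2\to a_1+b_3.$$

Start with $x=a_1+b_1$. Let the teams pass through the block $Y$ in the order $A,B,C$, and through every other block in the order $A,C,B$. Within a team the order is always that of its chain.

The $Y$-component of the shared vector runs through $a_1,a_2,a_3,a_1$. Each remaining block runs through the corresponding components of $b_1,b_2,b_3,b_1$. Hence every team finds, in every block, the component of the initial vector of its chain. Every processor gains in norm, and the shared vector returns to $a_1+b_1$. Lemma 5 completes the proof. ∎

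**REMARK.** Smoothness, strict convexity, and bounded delays, which suffice in [7], give no protection here. Neither does symmetry of the norm in the coordinates. For example, part (ii) applies to $\|x\|_2+\|x\|_4$ on $\mathbb R^2$. It also applies to every inner product norm in which the blocks are not orthogonal.

For inner product norms we can say exactly how much overtaking is harmless. Let $\langle\cdot,\cdot\rangle$ denote the real part of the inner product. For $J\subseteq\{1,\dots,m\}$ put

$$\Pi_Jx=\sum_{c\in J}x^{(c)},\qquad K_J=\Pi_J-\Pi_J^*.$$

Let $\theta\in(0,\pi/2]$ be the least angle between the range and the nullspace of $\Pi_J$, over all nonempty proper subsets $J$. Then

$$\max_J\|K_J\|=\cot\theta.\tag{7}$$

Indeed, with respect to the range of $\Pi_J$ and its orthogonal complement,

$$\Pi_J=\begin{pmatrix}I&D\\0&0\end{pmatrix},\qquad K_J=\begin{pmatrix}0&D\\-D^*&0\end{pmatrix}.$$

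The nullspace consists of the vectors $(-Dv,v)$, and the angle between such a vector and the range has cotangent $\|Dv\|/\|v\|$.

**THEOREM 2.** *Let the norm come from an inner product, let all weights equal $\alpha\in(0,1)$, and let $\tau\ge0$ be an integer.*

(i) *If $(1-\alpha)\tau\cot\theta\le1$, then the process converges for every $n$, all paracontractions with a common fixed point, and every admissible schedule in which each visit crosses at most $\tau$ others.*

(ii) *If $(1-\alpha)\tau\cot\theta>1$ and $X$ has real dimension at least three, then the process blows up for some $n$, some matrices with $\|P_j\|<1$, and some periodic schedule in which each visit crosses at most $\tau$ others.*

The dimension condition holds automatically in $\mathbb C^k$, since $m\ge2$. Both parts follow from one identity. Put

$$h=1-\alpha,\qquad w=h/\alpha.$$

Let $F$ be a finite set of visits. For distinct $e,f\in F$, let $J(f,e)$ be the set of blocks which $f$ reaches before $e$. Given vectors $x$ and $d_e$, $e\in F$, define

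$$\begin{gathered}x_e=x+h\sum_{f\ne e}\Pi_{J(f,e)}d_f,\qquad x'=x+h\sum_ed_e,\\z_e=x_e+d_e,\qquad y_e=x_e+hd_e.\end{gathered}\tag{8}$$

These formulas describe the exchanges. If the shared vector starts at $x$ and each visit $e$ brings the local vector $z_e$, then $e$ meets the blocks of $x_e$ and leaves with $y_e$. The shared vector ends at $x'$.

**LEMMA 6.** *With the notation (8),*

$$\|x'\|^2-\|x\|^2+w\sum_e\big(\|y_e\|^2-\|z_e\|^2\big)=-hQ,\tag{9}$$

*where*

$$Q=\sum_e\|d_e\|^2+2h\sum_{\{e,f\}}\langle K_{J(f,e)}d_f,d_e\rangle$$

*and the last sum is over unordered crossing pairs. If each visit crosses at most $\tau$ others, then $Q\ge(1-h\tau\cot\theta)\sum_e\|d_e\|^2$.*

*Proof.* Expanding the squares gives

$$w\big(\|z_e\|^2-\|y_e\|^2\big)=2h\langle x_e,d_e\rangle+h(1+h)\|d_e\|^2\tag{10}$$

and

$$\|x'\|^2-\|x\|^2=2h\sum_e\langle x,d_e\rangle+h^2\Big\|\sum_ed_e\Big\|^2.$$

Sum (10) over $e$ and subtract the second identity. The terms containing $x$ cancel, and $\|d_e\|^2$ has coefficient $h$. With $J=J(f,e)$, the pair $\{e,f\}$ contributes

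$$2h^2\big[\langle\Pi_Jd_f,d_e\rangle+\langle(I-\Pi_J)d_e,d_f\rangle-\langle d_e,d_f\rangle\big]=2h^2\langle K_Jd_f,d_e\rangle.$$

This vanishes unless the pair crosses, which proves (9). The bound on $Q$ follows from (7) and $2\|d_e\|\|d_f\|\le\|d_e\|^2+\|d_f\|^2$. ∎

*Proof of Theorem 2.* (i) Let $V(\xi)=\|x\|^2+w\sum_{j\ge1}\|z_j\|^2$. Suppose that all operations between times $t$ and $s$ fix $\eta$, and subtract $\eta$ from the states. The translated states undergo the same exchanges, together with local steps which do not increase $\|z_j\|$. We work with these states and continue to call them $\xi_t,\dots,\xi_s$.

At time $s$ some visits may have made only part of their exchanges. Let them make the rest, in the relative order prescribed by the schedule, and perform no other operation. Call the resulting state $\xi^+$. Let $F$ be the set of visits with an exchange in this extended interval. Their relative orders are those of the original schedule, so each crosses at most $\tau$ others.

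For a visit $e\in F$ of processor $j$, let $d_e^{(c)}$ be the value of $z_j^{(c)}-x^{(c)}$ just before its exchange on block $c$. If that exchange took place before time $t$, put $d_e^{(c)}=0$ instead. Let $r_e$ be the sum, over these earlier blocks, of the values of $z_j^{(c)}-x^{(c)}$ at time $t$. At most $n$ of the $r_e$ are nonzero.

In the notation (8), with $x=x(t)$, the exchanges of $e$ within the interval take its local vector from $z_e+r_e$ to $y_e+r_e$. Since $w(y_e-z_e)=-hd_e$ and $Q\ge0$, Lemma 6 gives

$$V(\xi^+)+w\Delta\le V(\xi_t)-2h\sum_e\langle d_e,r_e\rangle,\tag{11}$$

where $\Delta\ge0$ is the total decrease of the squared norms $\|z_j\|^2$ in the local steps.

We deduce (2). Let $\epsilon=|\xi_t|$ and $S=\max_{t\le r\le s}|\xi_r|$, and suppose that $S>\epsilon$. Exchanges do not increase $|\cdot|$, so the value $S$ is first attained in a local vector, immediately after a local step. Shorten the interval so that it ends there. That local vector is unchanged in $\xi^+$. Hence $V(\xi^+)\ge c_0S^2$, where $c_0=w/\max_c\|\Pi_{\{c\}}\|^2$. Moreover $\|d_e\|\le2mS$ and $\|r_e\|\le2m\epsilon$. By (11),

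$$c_0S^2\le(1+nw)m^2\epsilon^2+8nm^2\epsilon S.$$

Thus $S\le C\epsilon$ with $C$ independent of $t$, $s$, and $\eta$, and Lemma 1 applies.

Now place the origin at a common fixed point, and use (11) with $t=0$ and $\eta=0$. All the $r_e$ vanish, so $w\Delta\le V(\xi_0)$ for every $s$. The decreases in the individual local steps therefore tend to zero.

Choose $\eta=(\eta_0,\dots,\eta_n)\in\Omega$ minimizing the function $H$ of (6), and suppose that alternative (b) of Lemma 1 holds. By minimality, $T$ is not an exchange. If $T=L_j$, the decreases along the subsequence tend to $\|\eta_j\|^2-\|P_j\eta_j\|^2>0$, which is also impossible. Hence (a) holds.

(ii) By (7) there are a set $J$ and unit vectors $a,b$ with $\langle K_Ja,b\rangle=-\cot\theta$. Form two teams $A$ and $B$ of $\tau$ processors each, with fixed internal orders. Let $A$ precede $B$ on the blocks in $J$ and follow $B$ on the others. Put $d_e=a$ for $e\in A$ and $d_e=b$ for $e\in B$. The corresponding value of $Q$ is

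$$Q_0=2\tau(1-h\tau\cot\theta)<0.$$

It remains to share this gain among the processors and the shared vector. Let $\gamma_e$ be the value of (10) for these $d_e$ and $x=0$. Choose $\epsilon>0$ with $2\tau\epsilon<-hQ_0$. By the assumption on the dimension, there is a unit vector $u$ with $\langle u,a\rangle=\langle u,b\rangle=0$. Apply (8) with

$$x=\rho u\qquad\text{and}\qquad d_e-\frac{\gamma_e+\epsilon}{2h\rho}\,u\ \text{ in place of }d_e.$$

As $\rho\to\infty$ we have $Q\to Q_0$, and (10) gives

$$w\big(\|z_e\|^2-\|y_e\|^2\big)\to\gamma_e-(\gamma_e+\epsilon)=-\epsilon.$$

By (9), $\|x'\|^2-\|x\|^2\to-hQ_0-2\tau\epsilon>0$. For large $\rho$, therefore, all $2\tau$ processors gain in norm, and $\|x'\|>\|x\|>0$.

Lemma 3 supplies a third team which carries $x'$ back to $x$. Place it last on every block, so that its visits cross no others. Each visit in $A$ or $B$ crosses exactly $\tau$ others, and Lemma 5 gives the required matrices and schedule. ∎

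## 3. LOCK-FREE IMPLEMENTATION OF THE ART ALGORITHM

Let $R$ be a real $n\times k$ matrix with nonzero rows $R_1^T,\dots,R_n^T$, and let $\omega\in(0,2)$. In asynchronous ART for $Rx=f$, the local step of processor $j$ is

$$z_j\leftarrow z_j+\omega\,\frac{f_j-R_j^Tz_j}{R_j^TR_j}\,R_j.\tag{12}$$

We take the individual coordinates, that is, the pixels, as blocks. An exchange then modifies a single shared number, and can be carried out with an atomic compare-and-swap instruction.

To test whether even this much protection is needed, we also consider a *split* exchange. Here the processor reads a number $s$ from coordinate $c$ of the shared vector. Later it writes $\alpha_js+(1-\alpha_j)z_j^{(c)}$ to both memories, regardless of any intervening change.

**THEOREM 3.**

(i) *Suppose that $Rx=f$ is consistent and that exchanges of single coordinates are atomic. For all $\omega\in(0,2)$, all weights $\alpha_j\in(0,1)$, and every admissible schedule, the iterates from a common start converge to the solution nearest to $x(0)$ in the 2-norm. For $x(0)=0$ this is the minimum norm solution.*

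(ii) *For every $\omega\in(0,2)$ and every common weight $\alpha\in(0,1)$, there is a system $Rx=0$ of rank two, in two unknowns, for which the process blows up under a periodic schedule with a single split exchange in each round.*

*Proof.* (i) Let $\hat x$ be a solution. The differences $z_i-\hat x$ follow the process with the matrices

$$P_j=I-\omega\frac{R_jR_j^T}{R_j^TR_j}.$$

These are paracontractions in the 2-norm, which is an $\ell_2$-sum over the coordinates. Here $M=\ker R$ and $M'=M^\perp$. By Theorem 1, $x(t)-\hat x$ tends to the orthogonal projection of $x(0)-\hat x$ onto $\ker R$.

(ii) Identify $\mathbb R^2$ with $\mathbb C$. If $R_j$ makes the angle $\varphi$ with $y\ne0$, then

$$P_jy=gy,\qquad g=1-\frac\omega2\big(1+e^{2i\varphi}\big).$$

By the choice of the row, $g$ can be any point of the circle with diameter $[1-\omega,1]$. For $\lambda\ge1$ put

$$\zeta=\frac{\alpha}{1-(1-\alpha)g/\lambda}.$$

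These numbers fill a circle $\Gamma_\lambda$ with a real diameter $[r_\lambda,s_\lambda]$. Its endpoints depend continuously on $\lambda$, and $0<r_1<s_1=1$.

Suppose that a processor holds $z=g\zeta u/\lambda$ and meets the shared vector $u\ne0$. Its exchanges produce $\alpha u+(1-\alpha)z=\zeta u$. With the appropriate row, its local step then produces $g\zeta u=\lambda z$. A suitable team can therefore multiply the shared vector by any given finite product of elements of $\Gamma_\lambda$, while multiplying each of its own local vectors by $\lambda$.

We claim that if $0<|\zeta_0|<1$, then both $\zeta_0$ and $\lambda\zeta_0$ are such products for all $\lambda\ge1$ close to $1$. The circle $\Gamma_1$ is tangent to the unit circle at $1$. For large $N$, the ray of argument $(\arg\zeta_0)/N$ therefore meets $\Gamma_1$ transversally at a point $\sigma_1$ with $|\sigma_1|=1-O(N^{-2})$. Fix such an $N\ge2$ with $|\sigma_1|^N>|\zeta_0|$.

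For $\lambda$ near $1$, the same ray meets $\Gamma_\lambda$ at a point $\sigma_\lambda$ depending continuously on $\lambda$. The number $t_\lambda=\zeta_0/\sigma_\lambda^N$ is real, and $0<t_1<1$. Fix $L$ with $r_1^{2L}<t_1$. For $\lambda$ near $1$, both $t_\lambda$ and $\lambda t_\lambda$ lie in $[r_\lambda^{2L},s_\lambda^{2L}]$. Each therefore has the form $(\zeta\bar\zeta)^L$ with $\zeta,\bar\zeta\in\Gamma_\lambda$. This proves the claim.

Apply the claim to $\zeta_0=i/2$ and to $\zeta_0=2/(2+i)$, with one $\lambda>1$. We obtain two teams acting on the shared vector by

$$A:\ (2,0)\mapsto(0,1),\qquad B:\ (2,1)\mapsto(2\lambda,0).$$

The first two processors of $A$ use the same $g$ on vectors whose arguments differ by $\pi/(2N)$. Their rows differ by the same angle, so $R$ has rank two and $M'=\mathbb R^2$.

Start with $x=(2,0)$, and let $A$ write before $B$ in both coordinates. Split just one exchange: the first processor of $B$ reads the first coordinate at the beginning of the round, before $A$ changes it. Team $A$ meets $(2,0)$. Team $B$ meets the old first coordinate $2$ and the new second coordinate $1$. The round ends with $x=(2\lambda,0)$ and with every local vector multiplied by $\lambda$.

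This round is still a linear map on states, and every exchange in it writes the same value to both memories. The proof of Lemma 4 therefore applies without change. ∎

For inconsistent data, part (i) can be applied to the consistent augmented system of [7, Lemma 5], with any zero rows deleted. Starting from zero, it yields the minimum norm least squares solution. If the projections in (12) are taken in a weighted inner product in which the pixels are not orthogonal, Theorem 2 guarantees convergence for consistent systems whenever the weights are equal and $(1-\alpha)\tau\le\tan\theta$.

These results concern worst-case schedules and give no rate of convergence. The rows constructed in Theorem 3(ii) need not arise from a ray geometry. We have not determined the least number of processors needed in Theorem 1(ii), or whether the bound of Theorem 2 remains exact in $\mathbb R^2$.
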